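# Every Finite List of Necessary Axioms for Expected Utility Overfits on Large Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the axioms of a decision theory allow an analyst to learn from as few choices as its utility representation does. Basu and Echenique showed that they do for risk-neutral expected utility with real payoffs. We show that they do not when the set of prizes is finite. With $n\ge2$ states and $m$ prizes, expected utility has VC dimension $O(m+n)$. Yet every finite list of first-order axioms that expected utility satisfies on these finite domains defines a model of VC dimension at least $m^{\lfloor 2n/3\rfloor+1-o(1)}$, as $m$ grows with $n$ fixed. With two or three states, this is the exponent obtained by assuming only completeness and transitivity.

For universal axioms involving at most $k$ choices at a time, the least attainable dimension is $m^n/k^{n-1}$ up to logarithmic factors ($n$ fixed, $3\le k\le m/n$). For a risk-neutral agent it is $k^{\Theta(n/k)}$ up to polynomial factors ($m$ fixed, $3\le k\le n/2$). In particular, on any fixed finite grid of payoffs, the Order and Independence axioms have dimension exponential in the number of states.

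## 1 Introduction

We study how much of the predictive power of a theory of choice can be carried by its axioms. An analyst observes an agent's choices between pairs of acts and wants to predict further choices, without knowing how the pairs are generated. She could assume that the agent maximizes expected utility. She could instead assume only a list of behavioral axioms, such as transitivity and the sure-thing principle. In either case, the amount of data she needs is governed by the VC dimension of the set of preferences that she allows.

The question comes from Basu and Echenique [2018, 2020], who bounded the VC dimension of the main models of choice under uncertainty. Their upper bounds are derived from the axioms. With $n$ states and real payoffs, Order and Independence alone give dimension at most $n+1$, essentially the dimension of risk-neutral expected utility. This suggests that well-chosen axioms are what protects a theory from overfitting.

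Their argument applies Independence to mixtures of the observed acts. When there are finitely many prizes, as in any experiment, those mixtures need not exist. It is classical that the usual axioms then admit exceptions to the representation. But if the exceptions were few, the axioms would still predict as well as the representation, and if they were many, one might hope to find better axioms. We show that no finite list of necessary axioms comes close. Table 1 collects the results.

| Setting | Kind of axioms | Representation | Best necessary axioms |
|---|---|---|---|
| Unknown utility, $n=2,3$ | finite first-order list | $O(m)$ | $m^{n-o(1)}$ |
| Unknown utility, fixed $n\ge4$ | finite first-order list | $O(m)$ | at least $m^{\lfloor 2n/3\rfloor+1-o(1)}$ |
| Unknown utility, fixed $n$ | universal, length $3\le k\le m/n$ | $O(m)$ | $m^n/k^{n-1}$, up to logarithms |
| Risk neutral, fixed $m$ | universal, length $3\le k\le n/2$ | at most $n+1$ | $k^{\Theta(n/k)}$, up to powers of $n$ |

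Table 1: VC dimension with $n$ states and $m$ prizes. The set of all weak orders has dimension $m^n-1$.

The first two rows are the main contribution. The axioms may alternate quantifiers over acts in any pattern, and may use any notion that does not itself involve the preference. We require only that expected utility agents satisfy them. With two or three states, no such list improves on the exponent given by completeness and transitivity. The last two rows show how the sample size falls as the axioms get longer. For a risk-neutral agent on a fixed grid, universal axioms give polynomial sample complexity only if they involve a number of choices proportional to the number of states.

Two qualifications matter. First, the axioms must hold on the finite domain itself. Continuity is vacuous there, and solvability conditions are not necessary, so neither can help. Second, like Basu and Echenique, we take the worst case over the distribution of choice problems. The agents we construct differ from an expected utility agent only in how they break ties, so the results concern prediction errors and not losses in utility.

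The closest earlier work is in measurement theory. Kraft, Pratt and Seidenberg [1959] broke ties in a probability order to obtain a non-representable one, and we use the same device. Scott and Suppes [1958] and Titiev [1972] showed that various classes of finite measurement structures have no universal axiomatization by a single sentence. Luce et al. [1990, Chapter 21] survey such results, including one of Lindström for first-order sentences. Fishburn [1997] showed that the cancellation conditions needed for comparative probability grow linearly in length; see also Ibeling et al. [2023]. These results exclude exact axiomatizations. Ours exclude every axiomatic relaxation whose sample complexity is anywhere near that of the representation. Chase and Prasad [2019] and Chambers, Echenique and Lambert [2021] give learning guarantees for particular models, whereas our bounds range over axiom systems. Chambers, Echenique and Shmaya [2014] study universal axioms as the empirical content of a theory.

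The main proof adapts the random restrictions of Ajtai [1983] and Furst, Saxe and Sipser [1984]. It uses sunflowers in the manner of Razborov [1985], and a count of sparse extensions in the manner of Shelah and Spencer [1988]. The new difficulty is that choices cannot be fixed independently of one another, because each restriction must come from a utility function.

## 2 Model

### 2.1 Preliminaries

There is a set $\Omega$ of $n\ge2$ states and a set $[m]=\{1,\dots,m\}$ of $m\ge2$ monetary prizes. The set of *acts* is $X=[m]^\Omega$. A *preference* is a binary relation $\succsim$ on $X$, and a *model* is a set of preferences.

The model $\mathcal P_{EU}$ consists of the preferences represented by $\sum_\omega p(\omega)u(x(\omega))$, where $p$ is a prior with full support and $u$ is strictly increasing. We use two submodels:

- $\mathcal P_U$, in which $p$ is uniform and $u$ is unknown;
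- $\mathcal P_{RN}$, the risk-neutral model, in which $u(i)=i$ and $p$ is unknown.

### 2.2 Learning

A *dataset* is a finite list of pairs $(x,y)$, each labeled according to whether $x\succsim y$. A model $\mathcal P$ *shatters* a set of pairs if its members produce every labeling of that set. The size of the largest shattered set is $VC(\mathcal P)$.

Suppose that pairs are drawn independently from an unknown distribution and labeled by an unknown member of $\mathcal P$. The *sample complexity* is the least number of observations with which some rule, for every such distribution and preference, has prediction error at most $\epsilon$ with probability at least $1-\delta$.

**Theorem 1** (Ehrenfeucht et al. [1989], Hanneke [2016]). *If $VC(\mathcal P)\ge2$, $\epsilon\le1/8$ and $\delta\le1/100$, the sample complexity of $\mathcal P$ is $\Theta\big((VC(\mathcal P)+\log(1/\delta))/\epsilon\big)$.*

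We have the following benchmarks. A model defined by a quadratic inequality in $D$ real parameters has dimension $O(D)$ [Goldberg and Jerrum, 1995]. Thus $VC(\mathcal P_{EU})=O(m+n)$, and Choquet expected utility with unknown increasing utility has dimension $O(m+2^n)$. Basu and Echenique's bound gives $VC(\mathcal P_{RN})\le n+1$. The set of all weak orders has dimension $m^n-1$: a shattered set of pairs can contain no cycle, and the pairs comparing one act with all the others are shattered.

### 2.3 Axioms

A *first-order axiom with $d$ quantifiers* is a statement

$$\varphi:\qquad Q_1x^1\cdots Q_dx^d\quad \Phi\Big(x^1,\dots,x^d,\big(\mathbf 1\{x^i\succsim x^j\}\big)_{i,j\le d}\Big)=1,$$

where each $Q_i$ is $\forall$ or $\exists$, the variables range over $X$, and $\Phi$ is an arbitrary Boolean function. We write $\mathcal P_\varphi$ for the set of preferences that satisfy $\varphi$.

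The function $\Phi$ may depend on $n$ and $m$ in any way. It can therefore express dominance, comonotonicity, splicing, mixtures and arithmetic on prizes. States, events and prizes can be coded as acts. Any finite list of first-order axioms, such as Savage's P1–P5, is equivalent to one statement of this form, with $d$ independent of $n$ and $m$.

A *universal system of length $k$* is any collection of forbidden datasets, each of size at most $k$. The number of forbidden datasets is unrestricted. Transitivity has length three. Completeness, the sure-thing principle and Independence have length two. (Independence is imposed whenever the mixtures belong to $X$.)

For a model $\mathcal P$, let $\mathcal P^{(k)}$ be the set of preferences that agree, on each set of at most $k$ pairs, with some member of $\mathcal P$. This is the model defined by the strongest universal system of length $k$ that $\mathcal P$ satisfies. Hence $VC(\mathcal P^{(k)})$ is the least dimension attainable with such axioms.

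## 3 Main result

**Theorem 2.**

1. *For all $n\ge2$, $d\ge1$ and $\eta>0$ there is $m_0$ with the following property. If $m\ge m_0$, and $\varphi$ is a first-order axiom with $d$ quantifiers that every member of $\mathcal P_U$ satisfies, then*
$$VC(\mathcal P_\varphi)\ge m^{\lfloor 2n/3\rfloor+1-\eta}.$$
*For $n=2$ and $n=3$ the bound is $m^{n-\eta}$.*

2. *For each $n\ge2$ there are $c_n,C_n>0$ such that, whenever $3\le k\le m/n$,*
$$c_n\frac{m^n}{k^{n-1}}\le VC\big(\mathcal P_U^{(k)}\big)\le VC\big(\mathcal P_{EU}^{(k)}\big)\le C_n\frac{(m\log m)^n}{k^{n-1}}.$$

3. *There is an absolute constant $c>0$ such that, whenever $m\ge2$ and $3\le k\le n/2$,*
$$\frac{k^{cn/k}}{64n^2m^4}-1\le VC\big(\mathcal P_{RN}^{(k)}\big)\le k\,(km)^{3n/k}.$$

The lower bounds in parts 1 and 2 hold even when the prior is known. They also apply to necessary axioms for any model that contains expected utility, including the Choquet and max-min models with unknown utility.

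Part 3 with $k=3$ shows that Order and Independence have dimension exponential in $n$ on every fixed grid, at a rate bounded below independently of the grid. The bound $n+1$ of Basu and Echenique therefore depends on imposing Independence outside the grid.

**Corollary 3.** *Consider a finite list of first-order axioms that $\mathcal P_U$ satisfies for all $n,m\ge2$.*

1. *The sample complexity of the model it defines (at $\epsilon=1/8$, $\delta=1/100$) is not bounded by any polynomial in $m$ and $n$.*
2. *Fix $n$, and let $\mathcal Q_m$ be models with $VC(\mathcal Q_m)=O(m)$, for example Choquet expected utility. There are preferences $\succsim_m$ satisfying the axioms, and distributions over pairs, such that every member of $\mathcal Q_m$ mispredicts $\succsim_m$ with probability at least $1/2-o(1)$.*

The idea of the proof is as follows. We find an expected utility agent with many more indifferences than parameters, most of which take part in no short linear dependency. Short universal axioms cannot constrain how these ties are broken. For a first-order axiom, we perturb the utility once for each quantifier. Each perturbation eliminates that quantifier and preserves many ties. At the end, the truth of the axiom depends on boundedly many ties, and a large set of the others can be broken at will.

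We do not know whether the exponent in part 1 can be raised to $n$ when $n\ge4$, or whether part 3 has a first-order analogue.

## 4 Proofs

### 4.1 Ties and circuits

Both $\mathcal P_U$ and $\mathcal P_{RN}$ have the form
$$x\succsim y\iff w(x,y)\cdot\theta\ge0,$$
with $\theta$ ranging over an open set. For $\mathcal P_{RN}$, $w(x,y)=x-y$ and $\theta$ is a positive vector. For $\mathcal P_U$, $\theta=u$ is a strictly increasing vector in $\mathbb R^m$ and
$$w(x,y)=\sum_\omega\big(e_{x(\omega)}-e_{y(\omega)}\big),$$
where the $e_i$ are the unit vectors.

A *tie* of $\theta$ is a nonzero vector $w=w(x,y)$ with $w\cdot\theta=0$. A *circuit* is a minimal linearly dependent family of vectors. A tie is *$k$-free* if it belongs to no circuit of ties of size between $3$ and $k$.

For $\mathcal P_U$, let $W$ be the set of nonzero vectors $w(x,y)$. Each has $\ell_1$-norm at most $2n$. Let $W^*$ consist of those whose support has size $2n$. For $m\ge2n$, the size of $W^*$ is within constant factors of $m^{2n}$. The only members of $W$ proportional to $w\in W^*$ are $\pm w$. Both sets are invariant under permutations of prizes, so an injective $u$ can be sorted without changing the structure of its ties.

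We use three elementary facts. In the first two, $\theta$ has independent coordinates, uniform on $[M]$.

- **(F1)** Any $\rho$ linearly independent vectors are all orthogonal to $\theta$ with probability at most $M^{-\rho}$. Indeed, the equations determine $\rho$ coordinates from the others.
- **(F2)** Each $w\in W^*$ is a tie with probability at least $1/(nM)$. This is the probability that two independent, identically distributed sums, with at most $nM$ possible values, coincide.
- **(F3)** A circuit of $j$ members of $W$ has rank $j-1$ and uses at most $nj$ prizes. Indeed, every prize it uses lies in at least two supports.

### 4.2 Technical lemmas

**Lemma 4.** *Let $F$ be a set of pairwise non-proportional $k$-free ties of $\theta$.*

1. *Let $E$ be a set of at most $k$ ties. There is a vector $g$ for which the values $w\cdot g$, $w\in F\cap E$, are any prescribed numbers, and which is orthogonal to every member of $E$ not proportional to a member of $F\cap E$.*
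2. *If $\theta$ is a parameter of $\mathcal P\in\{\mathcal P_U,\mathcal P_{RN}\}$, then $VC(\mathcal P^{(k)})\ge|F|$.*

*Proof.* No $w\in F\cap E$ lies in the span of the members of $E$ not proportional to it. Otherwise $w$ and a minimal set spanning it would form a circuit of size between $3$ and $k$. So some $g_w$ is orthogonal to those members and has $w\cdot g_w=1$. A linear combination of the $g_w$ proves part 1.

For part 2, choose signs $\sigma(w)$ for $w\in F$. Modify the preference of $\theta$ only on pairs with $w(x,y)=\lambda w$, where $w\in F$ and $\lambda\ne0$. On those pairs let $x\succsim y$ if and only if $\lambda\sigma(w)>0$.

Given $k$ pairs, apply part 1 to the ties among them, replacing multiples of members of $F$ by those members and prescribing the values $\sigma(w)$. For small $t>0$, the preference of $\theta+tg$ agrees with the modified preference on these pairs. So the modified preference belongs to $\mathcal P^{(k)}$. Choosing one pair for each $w\in F$ gives a shattered set. ∎

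Lemmas 5–7 serve part 1 of the theorem. Fix $n$, a number $\gamma\in(0,1)$ and an integer $K\ge2n$. Let $J\ge K^{2n}$ be an integer, large enough in terms of $n,\gamma,K$ for the proof of Lemma 6. Constants in these lemmas, and the meaning of "large $m$", depend only on $n,\gamma,K$. Put $a=\lceil4n/3\rceil-1$, so that

$$a\ge n,\qquad 3a\ge4n-3,\qquad 2n-a=\lfloor2n/3\rfloor+1\ge2. \tag{1}$$

**Lemma 5.** *For large $m$ there is a strictly increasing $u^0\in\mathbb R^m$ such that:*

1. *any $\rho\le J$ linearly independent ties use at least $(a+\gamma)\rho$ prizes;*
2. *every nonzero integer vector $z$ with $\|z\|_\infty\le J$ and $z\cdot u^0=0$ has support of size at least $a+2$;*
3. *at least $c\,m^{2n-a-\gamma}$ ties in $W^*$ are $J$-free, for a constant $c>0$.*

*Proof.* Let $M=\lceil m^{a+\gamma}\rceil$, and draw $u$ uniformly from $[M]^m$. Put $\Lambda=m^{2n}/M$, which tends to infinity.

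By (F1), the expected number of independent families of $\rho\le J$ ties that use exactly $v$ prizes is $O(m^{v-(a+\gamma)\rho})$. Only finitely many pairs $(v,\rho)$ occur, so property 1 holds with probability $1-o(1)$.

By (F2), the expected number of ties in $W^*$ is at least a constant times $\Lambda$. Vectors with disjoint supports give independent events. Proportional pairs contribute $O(\Lambda)$ to the variance, and other overlapping pairs contribute $O(m^{4n-1}M^{-2})=o(\Lambda^2)$. By Chebyshev's inequality, the number of these ties is at least a constant times $\Lambda$ with probability $1-o(1)$.

By (F1), (F3) and $a\ge n$, the expected number of ties that are not $J$-free is
$$\sum_{j=3}^JO\big(m^{nj}M^{1-j}\big)=\sum_{j=3}^JO\big(\Lambda(m^n/M)^{j-2}\big)=O(\Lambda m^{-\gamma}).$$

Call a prize *bad* if it lies in the support of a vector $z$ that violates property 2 for $u$. Such a $z$ is not proportional to a member of $W^*$, since $a+1<2n$. Counting overlapping pairs $(w,z)$, the expected number of ties in $W^*$ that use a bad prize is $O(m^{2n+a}M^{-2})=O(\Lambda m^{-\gamma})$.

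By Markov's inequality, some $u$ satisfies property 1 and has at least a constant times $\Lambda$ ties in $W^*$ that are $J$-free and avoid the bad prizes. Replace its values at the bad prizes by real numbers that, together with $1$, are linearly independent over $\mathbb Q$. The integer vectors orthogonal to the new utility are exactly those that were orthogonal to $u$ and avoid the bad prizes. All three properties now hold. Property 2 makes the utility injective, and we sort it. ∎

Fix $u^0$. For $Z\subseteq[m]$, let $T_Z$ be the set of ties of $u^0$ supported in $Z$. For $Y\subseteq Z$, say that $Z$ is *regular over $Y$* if no nonzero vector in the span of $T_Z\setminus T_Y$ is supported in $Y$.

**Lemma 6.** *Let $Z_1,\dots,Z_q$ contain $Y$, have size at most $K$, and be disjoint outside $Y$. If none is regular over $Y$, then $q\le K/\gamma$.*

*Proof.* Consider one such set $Z$, and project the ties in $T_Z\setminus T_Y$ onto the coordinates in $Z\setminus Y$. Each projection is nonzero. Since $Z$ is not regular, some linear relation among the projections is not a relation among the ties.

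The relations in a finite family of vectors are spanned by those of its circuits. So there are $j\ge2$ ties whose projections form a circuit, and whose corresponding combination $z$ is nonzero and supported in $Y$. By Cramer's rule we may take $z$ to be integral, with entries bounded in terms of $n$ and $K$, hence by $J$. Since $z\cdot u^0=0$, its support has size at least $a+2$.

Suppose these ties use $v$ prizes outside $Y$. Each such prize is used at least twice, and each prize in the support of $z$ at least once. Thus $2v+a+2\le2nj$. By (1),
$$v-a(j-1)\le(n-a)(j-2)+2n-\tfrac32a-1\le\tfrac12 .$$
The left side is an integer, so $v\le a(j-1)$. Dropping one tie leaves $j-1$ ties with independent projections, using at most $a(j-1)$ prizes outside $Y$. Note that $1\le j-1\le K$.

If the lemma fails, we may assume $q=\lfloor K/\gamma\rfloor+1$. Collect these ties from all $q$ sets. Their number $\rho$ satisfies $q\le\rho\le qK\le J$. They are linearly independent, because the sets are disjoint outside $Y$. They use at most $K+a\rho<(a+\gamma)\rho$ prizes, contradicting Lemma 5. ∎

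We now describe the perturbations. A *stage* is a pair $(u,A)$, where $A\subseteq[m]$ and $u$ is a strictly increasing utility whose set of ties is exactly $T_A$.

A *rule* on $A$ is a map $\sigma:T_A\to\{-1,1\}$. It is *realizable* if some vector $g$ has $\sigma(w)\,w\cdot g>0$ for all $w\in T_A$. It is *consistent* if its restriction to $T_Z$ is realizable for every $Z\subseteq A$ with $|Z|\le K$.

Let $\succsim_{u,\sigma}$ be the preference of $u$, modified so that when $w(x,y)\in T_A$ we have $x\succsim y$ if and only if $\sigma(w(x,y))=1$. If $g$ realizes $\sigma$, then $\succsim_{u,\sigma}$ belongs to $\mathcal P_U$, with utility $u+tg$ for small $t>0$.

A property of preferences is *local* at $(u,A)$ if there is $Z\subseteq A$, with $|Z|\le K$, such that for consistent $\sigma$ the truth of the property at $\succsim_{u,\sigma}$ depends only on $\sigma|_{T_Z}$. The negation of a local property is local.

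**Lemma 7.** *For large $m$ and any stage $(u,A)$, there is a random stage $(u',A')$ such that:*

1. *$A'$ is a subset of $A$ that contains each prize of $A$ independently with probability $m^{-\gamma}$;*
2. *any given disjunction of properties local at $(u,A)$ is local at $(u',A')$ with probability at least $1-m^{-\gamma K/2}$.*

*Proof.* **Step 1: the perturbation.** There are finitely many systems of strict homogeneous inequalities in at most $K$ variables with integer coefficients in $[-n,n]$. Choose $H$ so that each solvable one has an integer solution with entries in $[-H,H]$. Put
$$\Gamma=\{1,\dots,K+1\}\times\{-H,\dots,H\}.$$
We call the first coordinate the *level*. Fix $\zeta_1,\dots,\zeta_m\in(0,1/(2n))$ that, together with $1$, are linearly independent over $\mathbb Q$.

A *marking* $b$ of a set $Y$ gives each prize $i\in Y$ either a star or a mark $(\ell_i,h_i)\in\Gamma$. It *breaks* $w\in T_Y$ if some prize in the support of $w$ is not starred. In that case let $\ell$ be the highest level in the support, and put
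$$s_b(w)=\operatorname{sign}\sum_{i:\,\ell_i=\ell}w_i(h_i+\zeta_i).$$
This sign is nonzero, and depends only on the marks in the support of $w$.

Draw a marking $\xi$ of $A$ independently across prizes. Each prize is starred with probability $m^{-\gamma}$, and otherwise receives a uniform element of $\Gamma$. Let $A'$ be the set of starred prizes.

Put $g_i=(h_i+\zeta_i)B^{\ell_i}$ on $A\setminus A'$, and $g_i=0$ elsewhere. For large $B$, the sign of $w\cdot g$ is $s_\xi(w)$ on every broken tie. Let $u'=u+tg$, with $t>0$ so small that all strict comparisons are preserved. Then $(u',A')$ is a stage.

Extend any consistent rule $\sigma'$ on $A'$ to a rule $\sigma$ on $A$ by using $s_\xi$ on the broken ties. This rule is consistent: on a set $Z$ of size at most $K$, add to $g$ a small multiple of a vector realizing $\sigma'$ on $Z\cap A'$. Moreover, $\succsim_{u',\sigma'}$ equals $\succsim_{u,\sigma}$. From now on $\sigma$ denotes this extension.

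**Step 2: patterns.** A *pattern* is a triple $P=(Y,b,\tau)$, where $Y\subseteq A$ has size at most $K$, $b$ is a marking of $Y$, and $\tau$ is a realizable rule on $Y$ that equals $s_b$ on the ties broken by $b$. Restricting a pattern to a subset of $Y$ gives a pattern. There are at most $C$ patterns on each set, for a constant $C$. The pattern *holds* if $\xi|_Y=b$ and $\sigma|_{T_Y}=\tau$.

Let $\Psi$ be the given disjunction. A pattern $(Z,b,\tau)$ is a *witness* if $Z$ is the set on which some disjunct depends, and $\tau$ is the restriction of a consistent rule that makes this disjunct true. If $\Psi$ is true, some witness holds. Conversely, $\Psi$ is true whenever $\sigma|_{T_Z}=\tau$ for some witness $(Z,b,\tau)$, even if $\xi|_Z\ne b$.

Put $s=\lceil(\log m)^2\rceil$. A pattern $P$ on $Y$ is *rich* if, for every set $R$ of at most $s$ prizes, $P$ is the restriction of a witness on some $Z\supseteq Y$ with $(Z\setminus Y)\cap R=\emptyset$. Every witness is rich. A rich pattern is *minimal* if none of its restrictions to proper subsets is rich. Every witness has a minimal rich restriction.

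**Step 3: minimal patterns use few prizes.** Let $Y^*$ be the union of the domains of the minimal rich patterns. This set does not depend on $\xi$. We claim that $|Y^*|=O(s^K)$.

The sunflower lemma of Erdős and Rado [1960] states that any family of more than $j!(q-1)^j$ sets of size $j$ contains $q$ sets whose pairwise intersections all equal one set $Y_0$. Suppose that $q=C(s+1)$ domains of the same size form such a family, and choose a minimal rich pattern on each. Then $s+1$ of these patterns have the same restriction $P_0$ to $Y_0$.

Given $R$ with $|R|\le s$, one of their domains $Y$ satisfies $(Y\setminus Y_0)\cap R=\emptyset$. The pattern on $Y$ extends to a witness that avoids $R$ outside $Y$, and hence outside $Y_0$. So $P_0$ is rich, contradicting minimality. Summing the sunflower bound over $j\le K$ proves the claim.

**Step 4: with high probability, every rich pattern implies $\Psi$.** This is immediate for witnesses. Let $P$ be another rich pattern, on a set $Y$. Using richness repeatedly, choose $\lfloor s/K\rfloor$ witnesses extending $P$ whose domains strictly contain $Y$ and are disjoint outside it. By Lemma 6, all but $K/\gamma$ of these domains are regular over $Y$.

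Take such a witness $(Z,b,\tau)$ with $Z$ regular over $Y$. We construct a marking $b'$ of $Z\setminus Y$, *with no stars*, such that $b|_Y$ and $b'$ together give every $w\in T_Z\setminus T_Y$ the sign $\tau(w)$.

By regularity, projection onto $Z\setminus Y$ is injective on the span of $T_Z\setminus T_Y$. On this span, a linear functional realizing $\tau$ therefore factors through the projection. By the choice of $H$, there is an integer vector $h$, supported in $Z\setminus Y$ and with entries in $[-H,H]$, such that
$$\tau(w)\,w\cdot h\ge1\qquad\text{for all }w\in T_Z\setminus T_Y. \tag{2}$$

Some level $\ell^*\le K+1$ is not used by $b$. Call a prize in $Z$ *high* if its level exceeds $\ell^*$. Call all the others, including the starred prizes, *low*. On $Z\setminus Y$, let $b'$ agree with $b$ at high prizes, and put $b'(i)=(\ell^*,h_i)$ at low prizes. Let $w\in T_Z\setminus T_Y$.

- If $w$ uses a high prize, its highest-level prizes and their marks are unchanged. Its sign remains $s_b(w)=\tau(w)$.
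- Otherwise, its highest-level prizes are now exactly its prizes outside $Y$. Its sign is that of $w\cdot h+\sum_{i\notin Y}w_i\zeta_i$. The last sum has absolute value less than $1$, so the sign is $\tau(w)$ by (2).

Consequently, if $P$ holds and $\xi=b'$ on $Z\setminus Y$, then $\sigma|_{T_Z}=\tau$, and $\Psi$ is true.

Since $b'$ has no stars, the event that $\xi=b'$ on $Z\setminus Y$ has probability at least $(2|\Gamma|)^{-K}$. These events are independent across the chosen witnesses with regular domains. They all fail with probability at most $\exp(-c(\log m)^2)$, for a constant $c>0$. There are $O(m^K)$ patterns. So, outside an event of probability $o(m^{-\gamma K})$, every rich pattern that holds implies $\Psi$, simultaneously for all consistent $\sigma'$.

**Step 5: conclusion.** Outside that event, $\Psi$ is true exactly when some minimal rich pattern holds. Given $\xi$, this depends only on the restriction of $\sigma'$ to $T_{Y^*\cap A'}$. By Step 3,
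$$\Pr\big(|Y^*\cap A'|>K\big)\le\big(|Y^*|\,m^{-\gamma}\big)^K=o(m^{-\gamma K/2}).$$
Adding the two failure probabilities proves the lemma. ∎

The last lemma is a standard estimate of Littlewood–Offord type. We prove the form that we need.

**Lemma 8.** *There is an absolute $\beta\in(0,1)$ with the following property. Let $r\ge1$, $L=2r+1$ and $j\ge3$. Let $\xi_1,\dots,\xi_j$ be independent and uniform on $\{-r,\dots,r\}$. For all nonzero integers $z_1,\dots,z_j$,*
$$\Pr\Big(\sum_i z_i\xi_i=0\Big)\le j^{-\beta}/L.$$

*Proof.* Put $f(t)=\mathbb E\,e^{2\pi it\xi_1}=\sin(\pi Lt)/(L\sin\pi t)$, and integrate over $[-1/2,1/2]$. By Fourier inversion, Hölder's inequality and periodicity, the probability is at most $\int|f|^j$.

We have $\int f^2=1/L$ and $\int f^4=(2L^2+1)/(3L^3)\le19/(27L)$. By Cauchy–Schwarz, $\int|f|^j\le\int|f|^3\le\sqrt{19/27}/L$.

For $|t|\le1/L$ we have $0\le f(t)\le1-8t^2\,\mathbb E\xi_1^2\le1-L^2t^2/2$. For $1/L\le|t|\le1/2$ we have $|f(t)|\le1/(2L|t|)$. In both cases $f(t)^2\le(1+L^2t^2/2)^{-1}$. Hence $|f(t)|^j\le(1+jL^2t^2/4)^{-1}$, and $\int|f|^j\le2\pi/(L\sqrt j)$.

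Choose $\beta$ so that $\min\{\sqrt{19/27},\,2\pi/\sqrt j\}\le j^{-\beta}$ for all $j\ge3$. ∎

### 4.3 Proof of Theorem 2

#### 4.3.1 Proof of part 1

Choose $\gamma\in(0,1)$ with $(2nd+1)\gamma<\eta$. Then choose $K\ge2nd$ with $\gamma K/2\ge nd+2n+1$. Let $m$ be large and take $u^0$ from Lemma 5.

A *$j$-instance* of $\varphi$ is the property obtained by fixing $x^1,\dots,x^{d-j}$ and keeping the last $j$ quantifiers. We construct stages $(u^j,A_j)$, for $j=0,\dots,d$, at which every $j$-instance is local. Let $f_j$ count the $J$-free ties of $u^0$ that lie in $W^*\cap T_{A_j}$.

Start with $(u^0,[m])$. A $0$-instance depends only on comparisons among $d$ acts, which use at most $nd\le K$ prizes. So it is local.

Suppose stage $j<d$ has been constructed. Each $(j+1)$-instance is a disjunction of local properties, or the negation of one. There are at most $m^{nd}$ instances. By Lemma 7, they are all local at the random next stage with probability at least $1-m^{-2n-1}$.

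Each tie counted by $f_j$ survives with probability $m^{-2n\gamma}$. The outcomes in which all instances are local therefore contribute at least $f_j(m^{-2n\gamma}-m^{-2n-1})$ to the expected number of survivors. We can choose such an outcome with
$$f_{j+1}\ge\tfrac12m^{-2n\gamma}f_j .$$

After $d$ steps, $\varphi$ itself is local at $(u^d,A_d)$, with some set $Z$ of at most $K$ prizes, and
$$f_d\ge c\,2^{-d}m^{2n-a-(2nd+1)\gamma}.$$

Choose $g_0$ orthogonal to no member of $W$, and let $\sigma_0(w)=\operatorname{sign}(w\cdot g_0)$. This rule is realizable, so $\succsim_{u^d,\sigma_0}$ belongs to $\mathcal P_U$ and satisfies $\varphi$.

Let $F$ contain one vector from each pair $\pm w$ counted by $f_d$ and not belonging to $T_Z$. Give the members of $F$ arbitrary signs, give their negatives the opposite signs, and use $\sigma_0$ on all other ties in $T_{A_d}$. Call this rule $\sigma$.

The rule $\sigma$ is consistent. Indeed, a set of at most $K$ prizes supports at most $K^{2n}\le J$ ties. By Lemma 4(1), we can adjust $g_0$ to obtain the required signs on those ties that lie in $F\cup(-F)$, without changing its values on the others.

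Since $\sigma=\sigma_0$ on $T_Z$, the preference $\succsim_{u^d,\sigma}$ satisfies $\varphi$. Thus $\mathcal P_\varphi$ shatters a set containing one pair for each member of $F$. By (1), for large $m$,
$$VC(\mathcal P_\varphi)\ge f_d/2-K^{2n}\ge m^{\lfloor2n/3\rfloor+1-\eta}.$$
All thresholds on $m$ depend only on $n,d,\eta$. ∎

#### 4.3.2 Proof of part 2

Constants here depend only on $n$.

*Lower bound.* Put $M=Dm^nk^{n-1}$ for a large integer constant $D$. Put $\Lambda=m^{2n}/M$, and draw $u$ uniformly from $[M]^m$. For $w\in W^*$, (F1) and (F2) give
$$\Pr(w\text{ is a tie and }u\text{ is injective})\ge\frac1{nM}-\frac{m^2}{M^2}\ge\frac1{2nM}.$$
Let $N_1$ be the number of ties in $W^*$ if $u$ is injective, and zero otherwise. Then $\mathbb EN_1\ge c\Lambda$, with $c>0$ independent of $D$.

For $3\le j\le k$ we have $nj\le m$. By (F3), the number of circuits of size $j$ in $W$ is at most
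$$\binom m{nj}\frac{(nj)^{2nj}}{j!}\le\big(C_1m^nj^{n-1}\big)^j,\qquad C_1=e^{n+1}n^n.$$
Let $N_2$ be the number of ties that are not $k$-free. For $D\ge2C_1$, (F1) gives
$$\mathbb EN_2\le M\sum_{j=3}^kj\Big(\frac{C_1}D\Big)^j\Big(\frac jk\Big)^{(n-1)j}\le\frac M{k^{2n-2}}\sum_{j\ge3}j^{2n-1}\Big(\frac{C_1}D\Big)^j=O(\Lambda/D),$$
because $M/k^{2n-2}=D^2\Lambda$.

For large $D$, some $u$ has $N_1-N_2\ge c\Lambda/2$. This $u$ is injective. Sort it, keep one $k$-free tie from each pair $\pm w$ in $W^*$, and apply Lemma 4(2). Since $\Lambda=m^n/(Dk^{n-1})$, the lower bound follows. The middle inequality follows from $\mathcal P_U\subseteq\mathcal P_{EU}$.

*Upper bound.* Let $\chi(x)\in\{0,1\}^{\Omega\times[m]}$ indicate the prize that $x$ pays in each state. Suppose that $\mathcal P_{EU}^{(k)}$ shatters $S$ pairs $(x_t,y_t)$, and put $v_t=\chi(x_t)-\chi(y_t)$.

Any $k$ or fewer of the $v_t$ are linearly independent. Otherwise, take a relation $\sum\lambda_tv_t=0$ with some $\lambda_t<0$. Label pair $t$ by $x_t\succsim y_t$ when $\lambda_t>0$, and by its negation when $\lambda_t<0$. Expected utility is linear in $\chi$, so no member of $\mathcal P_{EU}$ produces these labels.

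We now use the walk-counting argument of Hsieh et al. [2024] for the hypergraph Moore bound. (Bandeira et al. [2026] sharpen the logarithms in the corresponding problem modulo two.) Put $h=\lfloor k/2\rfloor$. If $h<\log m$, the result follows from $S<m^n$, since all members of $\mathcal P_{EU}^{(k)}$ are weak orders. Otherwise put $\ell=\lfloor h/\log m\rfloor\ge1$.

Form a graph whose vertices are the nonnegative integer arrays on $\Omega\times[m]$ with every row summing to $\ell$. There are $N=\binom{m+\ell-1}{\ell}^n\le m^{n\ell}\le e^{nh}$ vertices. For each $t$, and each nonnegative integer array $R$ with row sums $\ell-1$, join $R+\chi(x_t)$ to $R+\chi(y_t)$ by an edge of color $t$.

Each color has $N(\ell/(m+\ell-1))^n$ edges, at most two of which meet any vertex. Repeatedly deleting vertices of small degree leaves a nonempty subgraph with minimum degree $\Delta\ge S(\ell/2m)^n$.

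If $\Delta>2h$, at least $(\Delta-2h)^h$ walks with $h$ distinct colors start at a given vertex of this subgraph. By linear independence, the endpoint determines the colors used and their directions. At most $h!$ of the walks therefore share an endpoint. Hence $(\Delta-2h)^h\le e^{nh}h!$. In every case $\Delta\le(2+e^n)h$, and so
$$S\le(2+e^n)\,h\,(2m/\ell)^n\le C_n(m\log m)^n/k^{n-1}.\qquad∎$$

#### 4.3.3 Proof of part 3

Put $r=m-1$, $L=2r+1$, $V=\{-r,\dots,r\}^\Omega$ and $N=L^n$. The differences of acts are exactly the members of $V$.

*Lower bound.* Take $\beta$ from Lemma 8, and put
$$G=k^{\beta n/(2k)},\qquad M=\lceil2nLN/G\rceil.$$
Since $1\le G\le N$, we have $M\le4nLN/G$. Draw $\theta$ uniformly from $[M]^\Omega$.

Let $v$ be uniform on $V$ and independent of $\theta$. Split $v\cdot\theta$ into two sums of $\lfloor n/2\rfloor$ terms, and possibly one remaining term. The two sums are independent, identically distributed and symmetric, with at most $nLM$ possible values. They cancel with probability at least $1/(nLM)$. The remaining term vanishes with probability $1/L$. So the expected number of ties is at least
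$$\frac N{nL^2M}-1\ge\frac G{4n^2L^3}-1.$$

An ordered circuit of $j$ vectors of $V$ is an $n\times j$ matrix whose kernel is spanned by an integer vector with no zero entry. Some $j-1$ rows determine this kernel, and all other rows are orthogonal to it. By Lemma 8, for $3\le j\le k\le n/2$, the number of such matrices is at most
$$N^jn^{j-1}\big(j^{-\beta}/L\big)^{n-j+1}\le(nLN)^{j-1}j^{-\beta n/2}.$$

The function $(\log j)/j$ decreases for $j\ge3$, so $j^{\beta n/2}\ge G^j$. Every tie that is not $k$-free is the first member of an ordered circuit of ties. By (F1), the expected number of these ties is at most
$$\sum_{j=3}^k(G/2)^{j-1}G^{-j}\le\tfrac12 .$$

Thus some $\theta$ has at least $G/(4n^2L^3)-3/2$ ties that are $k$-free. A line contains at most $L$ points of $V$, and $3\le L\le2m$. Lemma 4(2) gives
$$VC\big(\mathcal P_{RN}^{(k)}\big)\ge\frac G{64n^2m^4}-1,$$
which is the claim with $c=\beta/2$.

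*Upper bound.* Suppose that $S$ pairs are shattered. As in part 2, any $k$ or fewer of their difference vectors are linearly independent. Put $h=\lfloor k/2\rfloor\ge k/3$. We may assume $S\ge h$. The sums of $h$ distinct difference vectors are all different, and lie in $\{-hr,\dots,hr\}^\Omega$. Hence
$$(S/h)^h\le\binom Sh\le(km)^n,$$
and $S\le k(km)^{3n/k}$. ∎

### 4.4 Proof of Corollary 3

The exponent $\lfloor2n/3\rfloor+1$ is unbounded in $n$. Part 1 follows from Theorem 1 and Theorem 2(1).

For part 2 and large $m$, Theorem 2(1) gives a shattered set of $S$ pairs with $m^{3/2}\le S\le m^{2n}$. Take the uniform distribution on it. By the Sauer–Shelah lemma, a model of dimension $D$ produces at most $(S+1)^D$ labelings of $S$ pairs. So $\mathcal Q_m$ produces at most $\exp(O(m\log m))$ labelings.

By Hoeffding's inequality, a uniformly random labeling agrees with a given one on more than $(1/2+m^{-1/8})S$ pairs with probability at most $\exp(-2m^{5/4})$. Some labeling therefore disagrees with every member of $\mathcal Q_m$ on at least $(1/2-m^{-1/8})S$ pairs. Since the set is shattered, a preference satisfying the axioms produces this labeling. ∎
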